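# An Energy Barrier for Negative Proximal Decoding of Large-Degree LDPC Codes

Claude

*Autonomous unpublished manuscript*

***Abstract*— Penalty terms and negative proximal restarts are added to the linear programming (LP) decoder of low-density parity-check (LDPC) codes in order to close its gap to belief propagation (BP). We prove a limit on this approach for random $(d,r)$-regular Gallager codes of fixed rate and large variable degree $d$. The channel is binary symmetric, with crossover probability $c/r$ and log-likelihood ratios $\pm L$. For fixed $c<1$, LP decoding already corrects almost all errors. For fixed $c>1$, an energy barrier surrounds the received word. Suppose that the penalty parameter is at most $Ld^{1/2-\kappa}$ for some $\kappa>0$, and that the weight of the restart term exceeds neither $L/4$ nor the weight of the fixed penalty. Then any number of restarts from the LP solution corrects only a vanishing fraction of the errors. This holds for every descent solver with the $\ell_1$ or squared $\ell_2$ penalty. It also holds for the alternating direction method of multipliers (ADMM) with the squared penalty and a sufficiently large augmented Lagrangian parameter. Since BP reaches $c\approx(\ln d)/4$, the loss is an unbounded factor. Some restriction on the parameters is necessary: with a penalty parameter of at least $Ld^{1/2+\kappa}$ and a tuned augmented Lagrangian parameter, ADMM corrects almost all errors up to the BP threshold, to first order.**

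***Index Terms*— LDPC, ADMM, negative proximal regularization, decoding threshold, energy barrier.**

## I. Introduction

Low-density parity-check (LDPC) codes are due to Gallager [1]. They are usually decoded by belief propagation (BP), whose noise threshold can be computed by density evolution [2]. Linear programming (LP) decoding [3] instead minimizes a linear cost over a relaxation of the code, and it can be implemented with the alternating direction method of multipliers (ADMM) [4]. In simulations, it tolerates less noise than BP.

Two lines of work address this weakness. The first changes the objective. In [5], a second LP was solved with weights derived from the first. In [6], a concave penalty on fractional coordinates was added, and the model was solved either by ADMM or by a sequence of reweighted LPs. Chen, Wang, Zhu and Wen [7], building on [8], added a negative proximal term that repels each restart from the earlier outputs. The simulations in [6] and [7] show error rates comparable to those of BP.

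The second line bounds the threshold. Lower bounds for LP decoding were given in [9] and [10], and improved guarantees for reweighted LPs in [5] and [6]. In the other direction, Vontobel and Koetter [11] proved that the LP threshold on the binary symmetric channel (BSC) is at most $1/r$, where $r$ is the check degree. Under suitable conditions, neither spatial coupling [12] nor redundant checks [13] raise the LP threshold. These limitations all concern convex programs, and we know of no counterpart for penalized decoding.

In this paper, we give such a counterpart. The closest earlier argument, that of [11], exhibits a pseudocodeword that costs less than the transmitted codeword. With penalty parameter $\rho$ and log-likelihood ratios $\pm L$, it applies only above a crossover probability of about $(1+\rho/L)/r$. We remove the factor $1+\rho/L$ for a large class of local solvers. They cannot reach the transmitted codeword even when it is much cheaper than every point they visit.

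Our contributions are as follows. They concern random Gallager codes of fixed rate and large variable degree $d$ on the BSC, and $\kappa>0$ is any fixed constant.

- We prove that, when the crossover probability is a fixed multiple $c>1$ of $1/r$, the LP solution already nearly minimizes the penalty in a neighborhood of the received word (Theorem 1).
- For $\rho\le Ld^{1/2-\kappa}$ and a moderate restart weight, we deduce that restarts from the LP solution never escape. This covers all descent solvers, as well as ADMM with the squared penalty and a large augmented Lagrangian parameter $\mu$ (Theorem 2). The constant $1$ is sharp (Proposition 1). For descent solvers with the squared penalty, we also give a lower bound on the number of warm restarts (Theorem 3).
- For $\rho\ge Ld^{1/2+\kappa}$ and a tuned $\mu$, we prove that ADMM corrects almost all errors up to $(1/4-\kappa)(\ln d)/r$ (Theorem 4). This matches BP to first order.

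Section II describes the model and the solvers. Section III establishes the barrier, and Section IV applies it to restarts. Section V treats stronger penalties and compares the thresholds. Section VI concludes.

## II. Preliminaries

### A. Codes and Channel

Let $3\le d\le r$, let $r$ divide $n$, and put $M=n/r$. In Gallager's ensemble, the parity-check matrix $\mathbf H$ has $d$ independent layers. Each layer permutes the $n$ bits uniformly and cuts them into $M$ checks of size $r$. The bits of check $i$ form the set $\mathcal N(i)$. "With high probability" refers to $n\to\infty$ with all other parameters fixed. We write $\|\cdot\|$ for the Euclidean norm and $x(S)=\sum_{j\in S}x_j$.

The channel is the BSC with crossover probability $p=c/r<1/2$. The received word is $\mathbf y$ and the error set is $E$. The log-likelihood ratios are $\gamma_j=L(1-2y_j)$, where $L=\ln((1-p)/p)$.

### B. LP Relaxation

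The fundamental polytope $\mathcal P$ consists of the points $\mathbf x\in[0,1]^n$ with

$$\sum\nolimits_{j\in\mathcal N(i)}|x_j-w_j|\ge1\tag{1}$$

for every check $i$ and every binary vector $\mathbf w$ of odd weight on $\mathcal N(i)$ [3]. Equivalently, $\mathbb P\mathbf x\in\mathcal Q$, where $\mathbb P$ copies each bit to its $d$ checks and $\mathcal Q$ is the product of the parity polytopes.

With each $\mathbf x$ we associate its deviation $\mathbf u$ from the received word, given by $u_j=|x_j-y_j|$. Then $\boldsymbol\gamma^T\mathbf x$ equals $L\|\mathbf u\|_1$ plus a constant, and LP decoding minimizes it over $\mathcal P$. Define

$$\mathcal B_s=\{\mathbf x\in\mathcal P:\|\mathbf u\|_1\le(1+s)M\}.$$

The point $\mathbf x^\circ$ with all $u_j=1/r$ satisfies (1). It is a variant of the test vector in [11]. Hence $\mathcal B_0$ contains $\mathbf x^\circ$ and every LP solution.

### C. Restartable Decoding Model

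The decoder of [7] makes calls $N=0,1,\dots$ to a solver for

$$\min_{\mathbf x\in\mathcal P}\ F(\mathbf x)=\boldsymbol\gamma^T\mathbf x-\rho f(\mathbf x-\hat{\mathbf x})+\text{const},\tag{2}$$

where $f=\|\cdot\|_1$ or $f=\|\cdot\|^2$. We choose the constant so that $F(\mathbf y)=0$. Call $N$ outputs $\mathbf x^{[N]}$, which is rounded to give a candidate word.

Let $\boldsymbol\zeta=(1/2,\dots,1/2)^T$. Call $0$ uses $\hat{\mathbf x}=\boldsymbol\zeta$, which is the model of [6]. Later calls use

$$\rho=\alpha+\beta,\qquad \hat{\mathbf x}=(\alpha\boldsymbol\zeta+\beta\bar{\mathbf x})/\rho,\tag{3}$$

where $\alpha,\beta\ge0$ and $\bar{\mathbf x}$ is a convex combination of earlier outputs. We call $\beta$ the *restart weight*. Unless stated otherwise, $\alpha$, $\beta$ and the combination may be chosen adaptively in each call.

### D. Solvers

A call is a *descent call* if its output is joined to its starting point by a continuous path in $\mathcal P$ on which $F$ never exceeds its starting value.

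Since $F$ is concave, this covers every method whose steps $\mathbf x\to\mathbf x'$ stay in $\mathcal P$ and satisfy $\mathbf g^T(\mathbf x'-\mathbf x)\le0$ for a supergradient $\mathbf g$ at $\mathbf x$. Examples are the reweighted LP method of [6], and the Frank–Wolfe and projected gradient methods with arbitrary step sizes.

ADMM need not be a descent method. Let $\boldsymbol\lambda^k$ be its multiplier and put $\mathbf t^k=\mathbb P\mathbf x^k-\boldsymbol\lambda^k/\mu$. The iteration [7, Eq. (13)] becomes

$$\mathbf z^{k+1}=\Pi_{\mathcal Q}(2\mathbb P\mathbf x^k-\mathbf t^k),\tag{4a}$$
$$\mathbf t^{k+1}=\mathbf t^k+\mathbf z^{k+1}-\mathbb P\mathbf x^k,\tag{4b}$$
$$\mathbf x^{k+1}\in\arg\min_{\mathbf x\in[0,1]^n}F(\mathbf x)+\frac\mu2\|\mathbb P\mathbf x-\mathbf t^{k+1}\|^2.\tag{4c}$$

Reflecting the coordinates in the support of a codeword preserves $\mathcal P$ and commutes with (2)–(4). Our results hold for any way of breaking ties, so we assume that the zero codeword is sent.

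## III. The Energy Barrier

In this section, we show that a pseudocodeword with many large entries must spread a mass of about $M$ over small entries. We then deduce that the penalty cannot be reduced appreciably near $\mathbf y$.

### A. Large Entries of a Pseudocodeword

Fix $K$ with $3\le K\le\sqrt r$ and put

$$\varepsilon=40Ke^K\sqrt{(\ln r)/d}.\tag{5}$$

We use the martingale inequality for random permutations [14] in the following form. Suppose that $X$ depends only on the positions of $s$ given bits in the $d$ layers, and that it changes by at most $C$ when two positions of a layer are interchanged. Then

$$\Pr(|X-\mathbb EX|\ge\Delta)\le2\exp\big(-2\Delta^2/(C^2ds)\big).\tag{6}$$

**Lemma 1:** *With high probability, every $\mathbf x\in\mathcal P$ and every set $S$ with $|S|\le KM$ satisfy*

$$\sum\nolimits_{j\in S}\big(x_j-x(S^c)/M\big)_+\le\varepsilon M.\tag{7}$$

*Proof:* In the spirit of the dual witnesses of [9], we add up constraints of suitably chosen checks. For $A\subseteq S$, let $\mathcal I(A,S)$ be the set of checks that meet $S$ in exactly one bit, this bit being in $A$. Put $X(A,S)=|\mathcal I(A,S)|$.

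Let $\pi$ be the probability that, in a given layer, a given bit of $S$ shares its check with no other bit of $S$. Then $\mathbb EX(A,S)=\pi d|A|$. Since $K^2\le r$, for large $n$ we have

$$\pi\ge(1-K/r)^{r-1}-o(1)\ge e^{-K-1}-o(1)\ge e^{-K}/3 .$$

For $U\subseteq S^c$ with $|U|\le M$, let $Y(A,S,U)$ count the edges between $U$ and $\mathcal I(A,S)$. Put $\Delta=3KM\sqrt{d\ln r}$. We claim that, with high probability, all such triples satisfy

$$\big|X(A,S)-\pi d|A|\big|\le\Delta,\tag{8}$$
$$Y(A,S,U)\le\frac{|U|(r-1)}{n-|S|}X(A,S)+\Delta.\tag{9}$$

An interchange affects at most two checks. By (6) with $C=2$, inequality (8) therefore fails with probability at most $2r^{-4KM}$.

Given the positions of $S$, the variable $Y$ is a sum of $d$ independent hypergeometric variables with $|U|$ draws each. Its mean is the first term on the right of (9). By Hoeffding's bound for sampling without replacement [15], (9) fails with probability at most $\exp(-2\Delta^2/(dM))\le r^{-4KM}$. The number of triples is at most $(2er/K)^{KM}(er)^M\le r^{2KM}$, which proves the claim.

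Now fix $\mathbf x$ and $S$, and put $b=x(S^c)/M$. We may assume $b<1$. Let $A=\{j\in S:x_j>b\}$. If $i\in\mathcal I(A,S)$ contains $j\in A$, then (1) gives

$$x_j\le x(\mathcal N(i)\setminus S).$$

Sum these inequalities over $i\in\mathcal I(A,S)$. The restriction of $\mathbf x$ to $A$ is a convex combination of indicators of subsets of $A$. By (8) for those subsets, the left side of the sum is at least $\pi d\,x(A)-\Delta$.

The restriction of $\mathbf x$ to $S^c$ is a convex combination of indicators of sets of size at most $M$. By (8) and (9), the right side is at most

$$b\,\frac{r-1}{r-K}\,(\pi d|A|+\Delta)+\Delta .$$

Since $(r-1)/(r-K)\le1+2K/r\le2$, we conclude that

$$x(A)-b|A|\le\frac{2K^2M}r+\frac{4\Delta}{\pi d}\le\varepsilon M.\qquad\blacksquare$$

For the rest of Sections III and IV, we fix a matrix $\mathbf H$ that satisfies the conclusion of Lemma 1, and a number $0<\delta\le1$. The results are then deterministic and hold for *every* error set of the stated size.

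**Proposition 1:** *If $|E|\le(1-\delta)M$, then rounding any LP solution leaves at most $4\varepsilon M/\delta$ errors.*

*Proof:* Optimality gives $x(E^c)\le x(E)$. Taking $S=E$ in (7) gives $x(E)\le(1-\delta)x(E^c)+\varepsilon M$. Hence $\|\mathbf x\|_1\le2x(E)\le2\varepsilon M/\delta$. ■

### B. The Barrier Inequality

For the rest of Sections III and IV, we assume that

$$(1+\delta)M\le|E|\le(K-2)M,\qquad \varepsilon\le\theta:=\delta^2/4.\tag{10}$$

**Theorem 1:** *Under (7) and (10), every $\mathbf x\in\mathcal B_\theta$ satisfies*

$$\sum\nolimits_jx_j(1-x_j)=\|\mathbf u\|_1-\|\mathbf u\|^2\ge(1-\varepsilon)M.\tag{11}$$

*Proof:* Put $\bar b=\frac1M\sum_{j\notin E}x_j(1-x_j)$. We may assume $\bar b<1$.

Since $x(E^c)\le\|\mathbf u\|_1\le2M$, there is a random set $Z\subseteq E^c$ with $|Z|\le2M$ and $\Pr(j\in Z)=x_j$ for all $j\notin E$. The set $S=E\cup Z$ has size at most $KM$, and $\mathbb E\,x(S^c)=\bar bM$. Thus (7) and Jensen's inequality give

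$$\sum\nolimits_{j\in E}(x_j-\bar b)_+\le\varepsilon M.\tag{12}$$

We first show that $x(E)\ge M$. We have $\|\mathbf u\|_1=|E|-x(E)+x(E^c)$ and $x(E^c)\ge\bar bM$. By (12),

$$(1+\theta)M\ge(1-\bar b)|E|-\varepsilon M+\bar bM\ge\big(1+\delta(1-\bar b)-\varepsilon\big)M.$$

Hence $1-\bar b\le\delta/2$, and

$$x(E)=|E|-\|\mathbf u\|_1+x(E^c)\ge(\delta-\theta+\bar b)M\ge M.$$

Finally, $x_j(1-x_j)\ge(1-\bar b)x_j-(x_j-\bar b)_+$. By (12), the bits of $E$ therefore contribute at least $(1-\bar b)M-\varepsilon M$ to the sum in (11). The other bits contribute $\bar bM$. ■

## IV. Performance Analysis

In this section, we apply Theorem 1 to the objectives (2). Define

$$h(\mathbf x)=\|\mathbf u\|_1/M-1+\varepsilon .$$

Theorem 1 says that $\|\mathbf u\|^2\le h(\mathbf x)M$ on $\mathcal B_\theta$. We have $h\le\varepsilon$ on $\mathcal B_0$, and a path in $\mathcal P$ can leave $\mathcal B_\theta$ only through a point with $h=\theta+\varepsilon$.

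Let $\bar{\mathbf u}$ and $\hat{\mathbf u}$ be the deviations of $\bar{\mathbf x}$ and $\hat{\mathbf x}$. For the squared penalty and the $\ell_1$ penalty, respectively, the objective is

$$F=(L+\alpha)\|\mathbf u\|_1-\rho\|\mathbf u\|^2+2\beta\bar{\mathbf u}^T\mathbf u,\tag{13}$$
$$F=(L+\rho)\|\mathbf u\|_1-2\rho\sum\nolimits_j(u_j-\hat u_j)_+.\tag{14}$$

Call $0$ is the case $\alpha=\rho$, $\beta=0$. We assume that, in every call,

$$\rho\le\rho_*,\qquad\beta\le L/4,\qquad\text{and also }\beta\le\alpha\text{ if }f=\|\cdot\|_1.\tag{15}$$

In (14), we have $\hat u_j\ge\alpha/(2\rho)$, so $2\rho(u_j-\hat u_j)_+\le(\rho^2/\alpha)u_j^2\le(\rho+2\beta)u_j^2$. Both objectives therefore satisfy

$$a\|\mathbf u\|_1-(a-L/2)\|\mathbf u\|^2\le F\le a\|\mathbf u\|_1+2\beta\bar{\mathbf u}^T\mathbf u,\tag{16}$$

where $a\in[L,L+\rho_*]$ is the coefficient of $\|\mathbf u\|_1$ in (13) or (14). Theorem 1 now gives the barrier

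$$F(\mathbf x)/M\ge a(1-\varepsilon)+(L/2)\,h(\mathbf x),\qquad\mathbf x\in\mathcal B_\theta.\tag{17}$$

We put $h_*=6(1+\rho_*/L)\varepsilon$.

### A. Cold Restarts

The next lemma, proved in the Appendix, shows that ADMM with a large $\mu$ stays close to a descent method for all time.

**Lemma 2:** *Let $f=\|\cdot\|^2$, and fix $\mathbf H$, $L$, $\rho_*$ and $\omega>0$. There is a number $\mu_0$ with the following property. If $\mu\ge\mu_0$, $0\le\rho\le\rho_*$, $\hat{\mathbf x},\mathbf x^0\in[0,1]^n$ and $\operatorname{dist}(\mathbf x^0,\mathcal P)+\|\boldsymbol\lambda^0\|/\mu\le1/\mu_0$, then for all $k$,*

$$\operatorname{dist}(\mathbf x^k,\mathcal P)\le\omega,\qquad\|\mathbf x^{k+1}-\mathbf x^k\|\le\omega,\qquad F(\mathbf x^k)\le F(\mathbf x^0)+\omega.$$

**Theorem 2:** *Assume (7), (10), (15) and $h_*\le\theta$. In each of the following cases, every candidate differs from $\mathbf y$ in at most $4h_*M$ positions, and no candidate is a codeword.*

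1. *Either penalty is used, and there are arbitrarily many descent calls, each starting in $\mathcal B_0$.*
2. *The squared penalty is used, and there are arbitrarily many ADMM calls, each with $\mathbf x^0\in\mathcal B_0$ and $\boldsymbol\lambda^0=\mathbf 0$.*
3. *The squared penalty is used, and there is one ADMM call, with $\mathbf x^0=\boldsymbol\zeta$ and $\boldsymbol\lambda^0=\mathbf 0$.*

*In cases 2 and 3, $\mu$ must exceed a constant depending on $\mathbf H$, $K$, $L$ and $\rho_*$, and a call may stop after any positive number of iterations.*

*Proof:* It suffices to show that every output has $\|\mathbf u\|^2\le h_*M$. Then at most $4h_*M\le M$ coordinates have $u_j\ge1/2$. A codeword this close to $\mathbf y$ would lie in $\mathcal B_0$ and violate (11).

In case 1, we use induction over the calls. By convexity, $\|\bar{\mathbf u}\|^2\le h_*M$. The starting point has $\|\mathbf u\|_1\le M$ and $\|\mathbf u\|^2\le\varepsilon M$. By (16), its objective value is at most $aM+(L/4)(h_*+\varepsilon)M$. By (17), every point of the descent path that lies in $\mathcal B_\theta$ satisfies

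$$h\le\frac{2a\varepsilon}L+\frac{h_*+\varepsilon}2\le\frac{11}{12}h_*.\tag{18}$$

This is less than $\theta$, so the path stays in $\mathcal B_\theta$. Theorem 1 completes the induction.

In case 2, join the projections of consecutive iterates onto $\mathcal P$ by segments. By Lemma 2, $F\le F(\mathbf x^0)+O(\omega)$ on this path, with a constant that is uniform over the calls. Thus (18) holds up to $O(\omega)$. For small $\omega$, all iterates have $\|\mathbf u\|^2\le h_*M$, and the same induction applies.

In case 3, the iterates initially have $\mathbf u^k=s_k\mathbf 1$, where $s_{-1}=s_0=1/2$. As long as $2s_k-s_{k-1}\ge1/r$, the projection (4a) is inactive and $s_{k+1}$ minimizes

$$Ls+\rho s(1-s)+\frac{\mu d}2(s-s_k)^2 .$$

For large $\mu$, the decrement $s_k-s_{k+1}$ lies between two positive multiples of $1/\mu$. During this phase, the iterates with $k\ge1$ round to $\mathbf y$. The phase ends with $\mathbf x^k=\mathbf x^\circ+O(1/\mu)$ and $\boldsymbol\lambda^k/\mu=\mathbb P(\mathbf x^k-\mathbf x^{k-1})=O(1/\mu)$. Lemma 2 applies from that iterate on, and we argue as in case 2. ■

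*Remark 1:* In call $0$, the transmitted codeword has $F=L|E|$, whereas $F\ge(L+\rho)(1-\varepsilon)M$ throughout $\mathcal B_\theta$. For large $\rho/L$, the model therefore strongly prefers the codeword to the points visited, and the failure is caused by the barrier.

### B. Warm Restarts

A restart that continues from the previous output can raise the objective value at the current point. We bound how fast these increases accumulate under the schedule of [7].

In that schedule, $\alpha$ is fixed and call $N$ has $\rho=\alpha+\beta^N$, where $\beta^0\ge\beta^1\ge\dots\ge0$. For $N\ge1$, the point $\bar{\mathbf x}$ is the mean of the last $\min(N,T)$ outputs, where $T\le\infty$.

**Theorem 3:** *Assume (7) and (10). Use this schedule with the squared penalty, $\beta^0\le L/4$ and $\rho_*=\alpha+\beta^0$. Suppose that all calls are descent calls, that call $0$ starts in $\mathcal B_0$, and that each later call starts at the previous output. If*

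$$h_N:=h_*\exp\Big(\frac{4\beta^0}L\sum_{l=1}^N\frac1{\min(l,T)}\Big)\le\theta,$$

*then candidate $N$ differs from $\mathbf y$ in at most $4h_NM$ positions and is not a codeword.*

*Proof:* Let $F_N$ be the objective of call $N$. Its coefficient $a$ is $a_0=L+\rho_*$ for $N=0$, and $a_N=L+\alpha$ otherwise. Let $W_N$ be the value of $F_N/M-a_N(1-\varepsilon)$ at the start of call $N$. Then $W_0\le a_0\varepsilon=Lh_*/6$.

Suppose that call $N$ starts in $\mathcal B_\theta$ and that $2W_N/L\le\theta$. By (17), it stays in $\mathcal B_\theta$, and the deviation $\mathbf u$ of its output satisfies $\|\mathbf u\|^2\le2W_NM/L$. We claim that

$$W_{N+1}\le W_N+\Big(\beta^N-\beta^{N+1}+\frac{2\beta^0}{\min(N+1,T)}\Big)\frac{\|\mathbf u\|^2}M.\tag{19}$$

For $N\ge1$, this follows from (13), because $\bar{\mathbf u}$ increases coordinatewise by at most $\mathbf u/\min(N+1,T)$. For $N=0$, Theorem 1 shows that, at $\mathbf x^{[0]}$,

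$$F_1-F_0=-\beta^0(\|\mathbf u\|_1-\|\mathbf u\|^2)+\beta^1\|\mathbf u\|^2\le(a_1-a_0)(1-\varepsilon)M+\beta^0\|\mathbf u\|^2,$$

which again gives (19).

Induction with $1+s\le e^s$ yields $2W_N/L\le\frac13e^{2\beta^0/L}h_N\le h_N$ as long as $h_N\le\theta$. The conclusion follows as in Theorem 2. ■

For example, let $T=\infty$, $L\sim\ln d$ and $h_*=d^{-\Omega(1)}$, with $\beta^0>0$ and $\delta$ fixed. Then $\exp(\Omega(\ln^2d))$ warm restarts are needed.

## V. Choices of Parameters

In this section, we show that Theorem 2 cannot be extended to ADMM with arbitrary $\rho$ and $\mu$. We then compare the resulting thresholds.

### A. ADMM With a Strong Penalty

We tune ADMM so that it carries out a majority vote of the kind used by Gallager [1]. Define

$$\eta=2\sqrt{(\ln r)/d},\qquad g=(1-2p)^{r-1},\qquad q=(1+g)/2,$$
$$k_*=\lfloor1/(10\eta)\rfloor,\qquad\Theta=k_*(q-3\eta).$$

**Theorem 4:** *Assume $\eta\le1/20$ and $g\ge6\eta$. Run (4) with either penalty, $\hat{\mathbf x}=\mathbf x^0=\boldsymbol\zeta$, $\boldsymbol\lambda^0=\mathbf 0$, and*

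$$\mu=\frac{rL}{d\,\Theta},\qquad\rho\ge30\eta rL .$$

*With high probability over the code and the channel, the iterate $\mathbf x^{k_*+1}$ differs from the transmitted codeword in at most $2n/r^4$ positions.*

*Proof:* We first describe the iteration, then remove a small set of exceptional bits, and finally follow the other bits.

*Step 1: The iteration.* Reflect $\mathbf z$ and $\mathbf t$ in the same way as $\mathbf x$ is reflected to give $\mathbf u$. Since $\Theta\ge1/(60\eta)$, we have $\rho\ge\mu d/2$. Hence $\frac{\mu d}2v^2-\rho f(v)$ is nonincreasing in $|v|$ for $|v|\le1/2$. Putting $v=u_j-1/2$ in (4c), we get for $k\ge1$

$$u_j^k=\begin{cases}0,&\text{if }\sum_i(t^k_{ij}-1/2)<L/\mu,\\1,&\text{if }\sum_i(t^k_{ij}-1/2)>L/\mu,\end{cases}\tag{20}$$

where $i$ ranges over the checks of $j$. All entries of $\mathbf t^1$ equal $1/2$, so $\mathbf u^1=\mathbf 0$.

Call bit $j$ *quiet at time $k$* if $u_j^1=\dots=u_j^k=0$. For such a bit, $t_{ij}^{k+1}=t_{ij}^k+z_{ij}^{k+1}$. By induction and permutation symmetry, the quiet bits of a check enter (4a) with a common negative value and leave it with a common value $z\ge0$.

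If the check has $l$ quiet bits, then $z\le1/l$. This is clear for $l=1$. For $l\ge2$, lowering a larger value to $1/l$ would move the point closer to the input and preserve (1), since these $l$ coordinates alone contribute at least $1$.

If all $r$ bits are quiet, then $z=\sigma_i/r$, where $\sigma_i\in\{0,1\}$ is the syndrome of $\mathbf y$ at check $i$.

*Step 2: Exceptional bits.* Let $q_j$ be the fraction of unsatisfied checks at bit $j$. Call $j$ *typical* if $|q_j-q|\le\eta$ when $j\in E$, or if $|q_j-(q-g)|\le\eta$ when $j\notin E$.

Condition on $E$, where $|E|=(p+o(1))n$. The layers are independent, so Hoeffding's bound shows that a bit is atypical with probability at most $2r^{-8}+o(1)$. By (6) with $C=2r$, with high probability there are at most $s=\lfloor n/r^4\rfloor$ atypical bits.

For a set $V$ of bits, put $m_i=|\mathcal N(i)\cap V|$ and call $\sum_i(m_i-1)_+$ its number of *collisions*. Place the bits of a set of size $2s$ one at a time in each layer. Each placement causes a collision with conditional probability at most $2sr/(n-2s)\le3/r^3$. The probability that some set of size $2s$ has at least $40s$ collisions is therefore at most

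$$\binom n{2s}\binom{2sd}{40s}\Big(\frac3{r^3}\Big)^{40s}\le r^{10s}r^{-80s}\to0 .$$

We assume that there is no such set.

Start with a set $V$ of size $s$ that contains all atypical bits. As long as possible, add to $V$ a bit $j\notin V$ for which

$$\chi_j:=\sum_{i:\ j\in\mathcal N(i),\ m_i\ge1}\frac r{r-m_i}>\eta d .$$

Suppose that $s$ bits are added. Summing over the additions gives, for the resulting set,

$$s\eta d<\sum_i\sum_{l=1}^{m_i-1}\frac r{r-l}\le2\ln r\sum_i(m_i-1)_+ .$$

The last inequality holds because the terms $r/(r-l)$ increase with $l$, and their mean over $1\le l<r$ is at most $2\ln r$. This set would have more than $2s/\eta\ge40s$ collisions. Hence the process stops with $|V|<2s$, and every $j\notin V$ is typical and has $\chi_j\le\eta d$.

*Step 3: The other bits.* Suppose that all bits outside $V$ are quiet at time $k$. For $j\notin V$, put

$$\Lambda_j^k=\frac rd\sum\nolimits_i(t_{ij}^{k+1}-1/2).$$

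By (20), $u_j^{k+1}$ is determined by comparing $\Lambda_j^k$ with $\Theta$. Step 1 gives $|\Lambda_j^k-kq_j|\le k\chi_j/d\le k\eta$.

If $k<k_*$, then $\Lambda_j^k\le(k_*-1)(q+2\eta)<\Theta$, because $5\eta k_*\le1/2<q$. By induction, all bits outside $V$ are quiet at time $k_*$. At that time,

$$\Lambda_j^{k_*}\ge k_*(q-2\eta)>\Theta\quad\text{for }j\in E\setminus V,$$
$$\Lambda_j^{k_*}\le k_*(q-g+2\eta)<\Theta\quad\text{for }j\notin E\cup V.$$

Outside $V$, iteration $k_*+1$ therefore flips exactly the erroneous bits. ■

### B. Comparison With BP

The following routine density evolution estimate identifies the BP threshold to first order.

**Proposition 2:** *Fix $0<\kappa<1/4$ and let $d$ be large, with $r/d$ fixed. If $c\le(1/4-\kappa)\ln d$, then the limiting bit error probability of BP as $n\to\infty$ is at most $2r^{-8}$ after one iteration. If $c\ge(1/4+\kappa)\ln d$, then it is at least $(1-d^{-\kappa})p$ after any fixed number of iterations.*

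*Proof:* In the first case, $g\ge6\eta$. BP is optimal on the computation tree, so it does at least as well as a majority vote on the checks of a bit. That vote is correct for every typical bit.

In the second case, associate with each message the second moment $D$ of the corresponding posterior mean of $(-1)^{x_j}$. A check node raises $D$ to the power $r-1$. The Bhattacharyya coefficient of a message is at least $1-D$.

Suppose that the check messages have $D\le d^{-1-3\kappa}$, as they do initially. The two conditional laws of at most $d$ such messages are then at total variation distance at most $\sqrt{2dD}\le d^{-\kappa}$. Together, these messages are therefore a degraded version of an erasure channel with erasure probability $1-d^{-\kappa}$.

It follows that the bit error probability is at least $(1-d^{-\kappa})p$, and that the variable messages have $1-D\ge(1-d^{-\kappa})4p(1-p)$. The next check messages thus have

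$$D\le\exp\big(-(r-1)(1-d^{-\kappa})4p(1-p)\big)\le d^{-1-3\kappa},$$

which closes the induction. ■

**Corollary 1:** *Fix $r/d$ and $0<\kappa<1/4$. Let $n\to\infty$ and then $d\to\infty$. The following statements hold with high probability.*

1. *If $0<c<1$ is fixed, then rounding the LP solution leaves $o(pn)$ errors.*
2. *Suppose that $c>1$ is fixed and $\rho_*\le Ld^{1/2-\kappa}$, or that $1+\kappa\le c\le(\ln d)/4$ and $\rho_*\le Ld^{1/4-\kappa}$. Under (15), every candidate of the decoders in Theorem 2 retains $(1-o(1))pn$ errors.*
3. *If $1\le c\le(1/4-\kappa)\ln d$ and $\rho\ge Ld^{1/2+\kappa}$, then the decoder in Theorem 4 leaves $o(pn)$ errors.*

*Proof:* We have $|E|/M\to c$ in probability. Part 1 follows from Proposition 1 with $K=3$. For part 2, take $K=c+3$ and $\delta=\min\{1,(c-1)/2\}$. Then (5) gives $h_*\to0$, so Theorem 2 applies. In part 3, the hypotheses of Theorem 4 hold for large $d$. ■

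*Remark 2:* (i) The bounds are asymptotic in $d$ and specific to the BSC. They do not conflict with the gains observed in [6] and [7] for small degrees on the Gaussian channel. (ii) The lower bound on $\mu$ in Theorem 2 depends on the code and is not explicit, while Theorem 4 uses $\mu\le2\rho/d$. We do not determine whether ADMM with a small $\mu$ can cross the barrier when $\rho\ll L\sqrt d$. (iii) Theorem 2 does not cover later calls that start at $\boldsymbol\zeta$, or the rank-based reweighting of [5].

## VI. Conclusion

We have shown that, for random Gallager codes of large degree on the BSC, the negative proximal decoding model has an energy barrier just above the LP threshold $1/r$. With a penalty of at most $Ld^{1/2-\kappa}$ and a moderate restart weight, descent solvers restarted from the LP solution gain nothing over LP decoding to first order. The same is true of ADMM with the squared penalty and a sufficiently large $\mu$. These decoders fall short of BP by a factor of about $(\ln d)/4$. With a penalty of at least $Ld^{1/2+\kappa}$ and a tuned $\mu$, ADMM recovers this factor, in the sense of correcting almost all errors.

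## Appendix: Proof of Lemma 2

Below, $o(1)$ denotes a quantity that tends to zero as $\mu_0\to\infty$, uniformly in $k$ and in the data allowed by the lemma. Put $\boldsymbol\nu^k=\boldsymbol\lambda^k/\mu$ and $\mathbf e^k=\mathbf z^{k+1}-\mathbb P\mathbf x^k$. Then

$$\mathbf t^{k+1}=\mathbf t^k+\mathbf e^k=\mathbf z^{k+1}-\boldsymbol\nu^k,\qquad\mathbf t^1=\mathbb P\mathbf x^0+o(1).$$

Let $k\ge1$ and $\mathbf v\in\mathcal P$, and suppose that $\mathcal Q$ contains the ball of radius $s\ge0$ about $\mathbb P\mathbf v$. We have

$$\langle\mathbf e^k,\mathbf t^{k+1}-\mathbb P\mathbf v\rangle=\langle\mathbf e^k-\boldsymbol\nu^k,\mathbf z^{k+1}-\mathbb P\mathbf v\rangle+\langle\boldsymbol\nu^k,\mathbb P(\mathbf x^k-\mathbf v)\rangle .$$

By (4a), the vector $\boldsymbol\nu^k-\mathbf e^k$ is normal to $\mathcal Q$ at $\mathbf z^{k+1}$, so the first term is at most $-s\|\boldsymbol\nu^k-\mathbf e^k\|$. By optimality in (4c), the second is at most $-\langle\nabla F(\mathbf x^k),\mathbf x^k-\mathbf v\rangle/\mu$. Therefore

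$$\begin{aligned}\|\mathbf t^{k+1}-\mathbb P\mathbf v\|^2\le{}&\|\mathbf t^k-\mathbb P\mathbf v\|^2-\|\mathbf e^k\|^2-2s\|\boldsymbol\nu^k-\mathbf e^k\|\\&-\frac2\mu\langle\nabla F(\mathbf x^k),\mathbf x^k-\mathbf v\rangle .\end{aligned}\tag{21}$$

*Feasibility and step length.* Since $r\ge3$, the set $\mathcal Q$ contains a ball of some radius $s_0>0$ about $\mathbb P\boldsymbol\zeta$. Fix $\tau\in(0,1)$, and put

$$\mathcal P_\tau=(1-\tau)\mathcal P+\tau\boldsymbol\zeta,\qquad D_k=\operatorname{dist}(\mathbf t^k,\mathbb P\mathcal P_\tau).$$

Apply (21) with the point $\mathbf v\in\mathcal P_\tau$ that attains $D_k$, and with $s=\tau s_0$. The gradients are uniformly bounded, so $D_{k+1}>D_k$ forces $\mathbf e^k=o(1)$ and $\boldsymbol\nu^k=o(1)$.

In that event, $\mathbb P\mathbf x^k$ is within $o(1)$ of $\mathcal Q$. By compactness, $\mathbf x^k$ is then within $o(1)$ of $\mathcal P$, and hence $D_{k+1}\le\tau\sqrt{dn}+o(1)$. The same bound holds for $D_1$, and thus for all $k$. Since $\tau$ is arbitrary, there are points $\mathbf w^k\in\mathcal P$ with $\mathbf t^k=\mathbb P\mathbf w^k+o(1)$.

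Comparing $\mathbf x^k$ with $\mathbf w^k$ in (4c) gives $\mathbf x^k=\mathbf w^k+o(1)$. Then (4a) gives $\mathbf e^k=o(1)$, so $\mathbf x^{k+1}-\mathbf x^k=o(1)$. This proves the first two assertions.

*Objective value.* Suppose that the third assertion fails along a sequence of runs with $\mu_0\to\infty$. Pass to a subsequence on which the objectives converge to $G$, with Hessian $-2\rho'\mathbf I$, and the starting points converge to $\mathbf x^*\in\mathcal P$.

The function $G$ takes finitely many values at its stationary points on $\mathcal P$. Indeed, if two such points lie in the relative interior of the same face, then the derivative along the segment between them is affine and vanishes at both ends. Choose a number $\ell\in(G(\mathbf x^*),G(\mathbf x^*)+\omega/3)$ that is not one of these values.

Following the use of the Moreau envelope as a Lyapunov function in [16], define

$$\Phi(\mathbf t)=\min_{\mathbf v\in\mathcal P}\big[G(\mathbf v)+C\|\mathbf t-\mathbb P\mathbf v\|^2\big].$$

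Take $C$ so large that $Cd>\rho'$ and $G(\mathbf x)-\omega/3\le\Phi(\mathbb P\mathbf x)\le G(\mathbf x)$ on $\mathcal P$.

In all sufficiently late runs, $\Phi(\mathbf t^1)<\ell$, while $\Phi(\mathbf t^k)>\ell$ at an index where the assertion fails. Each such run therefore has an index $k\ge1$ with

$$\Phi(\mathbf t^k)\le\ell<\Phi(\mathbf t^{k+1}).$$

Let $\mathbf v^k$ attain $\Phi(\mathbf t^k)$. Then $\mathbf t^{k+1}$ is farther from $\mathbb P\mathbf v^k$ than $\mathbf t^k$ is. By (21) with $s=0$, we get $\langle\nabla F(\mathbf x^k),\mathbf x^k-\mathbf v^k\rangle<0$.

Pass to limits $\mathbf x,\mathbf v\in\mathcal P$ of $\mathbf x^k$ and $\mathbf v^k$ along a further subsequence of runs. Then $\Phi(\mathbb P\mathbf x)=\ell$, the point $\mathbf v$ attains this minimum, and $\langle\nabla G(\mathbf x),\mathbf x-\mathbf v\rangle\le0$. On the other hand, $G(\mathbf v)+Cd\|\mathbf x-\mathbf v\|^2\le G(\mathbf x)$ gives

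$$\langle\nabla G(\mathbf x),\mathbf x-\mathbf v\rangle\ge(Cd-\rho')\|\mathbf x-\mathbf v\|^2 .$$

Hence $\mathbf v=\mathbf x$. Thus $\mathbf x$ is a stationary point of $G$ with $G(\mathbf x)=\ell$, contrary to the choice of $\ell$. ■

## References

[1] R. G. Gallager, *Low-Density Parity-Check Codes*. Cambridge, MA, USA: MIT Press, 1963.

[2] T. J. Richardson and R. L. Urbanke, "The capacity of low-density parity-check codes under message-passing decoding," *IEEE Trans. Inf. Theory*, vol. 47, no. 2, 2001.

[3] J. Feldman, M. J. Wainwright, and D. R. Karger, "Using linear programming to decode binary linear codes," *IEEE Trans. Inf. Theory*, vol. 51, no. 3, 2005.

[4] S. Barman, X. Liu, S. C. Draper, and B. Recht, "Decomposition methods for large scale LP decoding," *IEEE Trans. Inf. Theory*, vol. 59, no. 12, 2013.

[5] A. Khajehnejad, A. G. Dimakis, B. Hassibi, B. Vigoda, and W. Bradley, "Reweighted LP decoding for LDPC codes," arXiv:1103.2837, 2011.

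[6] X. Liu and S. C. Draper, "The ADMM penalized decoder for LDPC codes," *IEEE Trans. Inf. Theory*, vol. 62, no. 6, 2016.

[7] Y. Chen, R. Wang, J. Zhu, and Z. Wen, "Decoding LDPC codes by using negative proximal regularization," *IEEE Trans. Commun.*, 2023, doi: 10.1109/TCOMM.2023.3274150.

[8] B. Jiang, Y.-F. Liu, and Z. Wen, "$L_p$-norm regularization algorithms for optimization over permutation matrices," *SIAM J. Optim.*, vol. 26, no. 4, 2016.

[9] J. Feldman, T. Malkin, R. A. Servedio, C. Stein, and M. J. Wainwright, "LP decoding corrects a constant fraction of errors," *IEEE Trans. Inf. Theory*, vol. 53, no. 1, 2007.

[10] S. Arora, C. Daskalakis, and D. Steurer, "Message-passing algorithms and improved LP decoding," *IEEE Trans. Inf. Theory*, vol. 58, no. 12, 2012.

[11] P. O. Vontobel and R. Koetter, "Bounds on the threshold of linear programming decoding," in *Proc. IEEE Inf. Theory Workshop*, 2006, arXiv:cs/0602087.

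[12] L. Bazzi, B. Ghazi, and R. Urbanke, "Linear programming decoding of spatially coupled codes," arXiv:1301.6410, 2013.

[13] L. Bazzi and H. Audah, "Impact of redundant checks on the LP decoding thresholds of LDPC codes," arXiv:1411.7554, 2014.

[14] C. McDiarmid, "On the method of bounded differences," in *Surveys in Combinatorics*. Cambridge, U.K.: Cambridge Univ. Press, 1989.

[15] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, no. 301, 1963.

[16] D. Davis and D. Drusvyatskiy, "Stochastic model-based minimization of weakly convex functions," *SIAM J. Optim.*, vol. 29, no. 1, 2019.
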